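\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage{hyperref}
\hypersetup{linkcolor=blue,colorlinks=true,citecolor=red}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{\bf Exponential Mixing for a Periodic Two-Dimensional Navier--Stokes Fluid Stirred by a Randomly Forced Rigid Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
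We consider a rigid body with real-analytic boundary which translates, without rotating, in a two-dimensional periodic Navier--Stokes fluid with the no-slip condition. The body is held by a spring and a damper, and a white-noise force acts on the body only. We prove that, for every viscosity, the coupled system has a unique invariant measure and is exponentially mixing. If the body has no centre of symmetry and is guided along a line, then a single scalar noise suffices, for all but finitely many directions of the line. When a deterministic input is added, the law of the state satisfies an input-to-state type estimate whose constants depend neither on the initial state nor on the input. The main step is the approximate controllability of the system linearized along almost every trajectory. It is obtained from the boundary layer created by the irregular motion of the body.
\end{abstract}

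\tableofcontents

\section{Introduction}

Input-to-state stability (ISS), introduced by Sontag \cite{Sontag}, expresses that a system forgets its initial state and responds in a controlled way to disturbances. For a body moving in a viscous fluid, the natural feedback is a spring, possibly with a damper, which pulls the body towards a target. Takahashi, Tucsnak and Weiss \cite{TTW} studied this feedback for a ball in a Navier--Stokes fluid. For a point mass in a one-dimensional Burgers fluid, Tucsnak and Xu \cite{TX} proved global exponential stabilization. Xu \cite{Xu} then added a disturbing force in $L^1\cap L^2(0,\infty)$ and obtained an ISS type estimate, with a rate depending on the initial state and on the force.

The disturbances in \cite{Xu} are integrable in time. In this paper we ask whether the initial state is still forgotten when the force on the body persists, and when the fluid obeys the Navier--Stokes equations. We take the standard model of a persistent disturbance, namely white noise. At small viscosity, energy estimates bound the solutions but do not bring two of them together. The question is whether a random force on the body alone determines the long-time statistics of the whole fluid.

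For a fluid without a body this is the problem of mixing; see Kuksin and Shirikyan \cite{KS} for the case in which all determining modes are forced. Hairer and Mattingly \cite{HM} proved unique ergodicity on the torus for every viscosity with four forced Fourier modes, building on Mattingly and Pardoux \cite{MP}. Kuksin, Nersesyan and Shirikyan \cite{KNS} derived mixing for bounded degenerate noise from the controllability of the linearized equation. In a bounded domain, Shirikyan \cite{Shi} treated a bounded random boundary velocity. Noise localized in a part of the fluid is studied by Liu, Xiang and Zhang \cite{LXZ} and, for degenerate noise in a bounded domain, in the recent preprint \cite{Loc}. In these works the noise is prescribed on the fluid or on a fixed boundary. We know of no earlier published mixing result at arbitrary viscosity for a Navier--Stokes fluid driven only through the force on an immersed body.

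We now describe the system. Let $\mathbb T$ be a flat two-dimensional torus, let $S\subset\mathbb T$ be a closed topological disc with real-analytic boundary $\Gamma$, and let $\Omega=\mathbb T\setminus S$. One may think of a rigid periodic grid of rods. The displacement $h(t)$ of the body lies in a subspace $E\subset\R^2$, which is either $\R^2$ or a line, and $\pi_E$ is the orthogonal projection onto $E$. The equations are
\begin{align}
&\partial_t{\sf v}+({\sf v}\cdot\nabla){\sf v}-\nu\Delta{\sf v}+\nabla{\sf p}=0,\qquad \dv{\sf v}=0\qquad\text{in }\Omega+h(t),\label{sys1}\\
&{\sf v}=\dot h(t)\qquad\text{on }\Gamma+h(t),\\
&m\ddot h=\pi_E\int_{\Gamma+h}\big(2\nu D({\sf v})-{\sf p}I\big)n\dd s+\mathcal K(h_1-h)-\mathcal D\dot h+u(t)+\sigma\dot W(t).\label{sys3}
\end{align}
Here $D({\sf v})$ is the symmetric gradient, the unit normal $n$ points into the fluid, $h_1\in E$ is the target, $u$ is a deterministic input, and $W$ is a standard Brownian motion in $E$. The constants $\nu,m,\mathcal K,\mathcal D,\sigma$ are positive and otherwise arbitrary.

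Set $g=\dot h$, $\xi=h-h_1$ and $v(t,x)={\sf v}(t,x+h(t))-g(t)$. Let $H$ be the space of divergence-free fields in $L^2(\Omega)$ that are tangent to $\Gamma$, and let $V=H\cap H^1_0(\Omega)$. Let $P$ be the orthogonal projection onto $H$, $A=-P\Delta$ the Stokes operator, and $B(v,v')=P(v\cdot\nabla)v'$. We define $\Pi v=\pi_E\int_\Omega v\dd x$, so that $\Pi^*e=Pe$ for $e\in E$. The $E$-component of the total momentum is
\[
M=m_*g+\Pi v,\qquad m_*=m+|\Omega|,
\]
and \eqref{sys1}--\eqref{sys3} becomes
\begin{equation}\label{sys}
\frac{\rm d}{{\rm d}t}(v+\Pi^*g)+\nu Av+B(v,v)=0,\qquad
\dot M=-\mathcal K\xi-\mathcal Dg+\dot w,\qquad\dot\xi=g,
\end{equation}
where $w(t)=\sigma W(t)+\int_0^tu$. The state $X=(v,g,\xi)$ belongs to $\mathcal X=H\times E\times E$, with the energy norm
\[
\|X\|^2=\int_\Omega|v+g|^2\dd x+m|g|^2+\mathcal K|\xi|^2 .
\]

\begin{definition}
A finite energy solution on $[0,t_*]$ is a function $X\in C([0,t_*];\mathcal X)$ with $v\in L^2(0,t_*;V)$ which satisfies \eqref{sys} after integration in time, the first equation being understood in $V'$.
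\end{definition}

Almost surely, every initial state gives a unique global finite energy solution (Proposition \ref{wp}). For $u=0$ these solutions form a Markov process.

Let $\tau$ be the tangent obtained by rotating $n$ through $\pi/2$, and let $s$ be the corresponding arclength on $\Gamma$. For $e\in E$, the field $Pe$ is a potential flow past the body. Its slip velocity defines an analytic function $U:\Gamma\to E$ by
\[
e\cdot U=(Pe)\cdot\tau\qquad(e\in E).
\]
We shall use the following condition:
\begin{equation}\label{A}
\text{there is no $s_0$ such that $U(s_0+s)=-U(s_0-s)$ for all $s$.}\tag{A}
\end{equation}
Our first result says when it holds.

\begin{theorem}\label{thgeo}
If $E=\R^2$, then \eqref{A} holds for every $S$ as above. If $S$ has no centre of symmetry, then \eqref{A} also holds for all but finitely many lines $E$.
\end{theorem}

The second result concerns the linearization of \eqref{sys} along a solution:
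\begin{equation}\label{lin}
\begin{gathered}
\frac{\rm d}{{\rm d}t}(\delta v+\Pi^*\delta g)+\nu A\,\delta v+B(v,\delta v)+B(\delta v,v)=0,\\
\frac{\rm d}{{\rm d}t}(m_*\delta g+\Pi\,\delta v)=-\mathcal K\,\delta\xi-\mathcal D\,\delta g+\delta u,\qquad
\frac{\rm d}{{\rm d}t}\delta\xi=\delta g,\qquad\delta X(0)=0 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thcon}
Assume \eqref{A}, and let $u=0$ and $t_*>0$. Almost surely, for every initial state $X_0\in\mathcal X$, the set $\{\delta X(t_*):\delta u\in L^2(0,t_*;E)\}$ is dense in $\mathcal X$.
\end{theorem}

For probability measures on $\mathcal X$, let $\dist(\mathfrak m_1,\mathfrak m_2)$ be the supremum of $|\int F\dd\mathfrak m_1-\int F\dd\mathfrak m_2|$ over all $1$-Lipschitz functions $F$ with $|F|\leq1$. We can now state the main theorem.

\begin{theorem}\label{thmix}
Assume \eqref{A}; in particular, $E=\R^2$ is allowed. There are a probability measure $\mathfrak m$ on $\mathcal X$ and constants $C,\eta>0$, depending only on the geometry and on $\nu,m,\mathcal K,\mathcal D,\sigma$, with the following properties.
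\begin{itemize}
\item If $u=0$, then $\mathfrak m$ is the unique invariant probability measure, and for every $X_0\in\mathcal X$,
\begin{equation}\label{mix}
\dist(\Law X(t),\mathfrak m)\leq C(1+\|X_0\|^2)e^{-\eta t}\qquad(t\geq0).
\end{equation}
\item If $b=\sup_{t\geq0}\|u\|_{L^2(t,t+1)}\in(0,\infty)$, then for every $X_0\in\mathcal X$,
\begin{equation}\label{iss}
\dist(\Law X(t),\mathfrak m)\leq C(1+\|X_0\|^2)e^{-\eta t}+Cb\sqrt{\log(2+1/b)}\qquad(t\geq0).
\end{equation}
\end{itemize}
\end{theorem}

Some condition on the line $E$ is needed in Theorem \ref{thcon}. If a reflection with axis parallel to $E$ preserves $\mathbb T$ and $S$, then symmetric states remain symmetric under every force, and the conclusion fails for symmetric $X_0$. We do not decide whether the invariant measure is unique in that case. Rotating bodies and containers with walls are not treated here.

The difficulty is that the directions $Pe$ in which the noise acts on $v$ are imposed by the geometry and are irrotational. The noise is absent from the vorticity equation, and $B(Pe,Pe')+B(Pe',Pe)=0$. Thus the interaction of forced modes used in \cite{HM,MP,KNS} produces no new direction. We use the no-slip condition instead. The irregular motion of the body creates Stokes layers at all scales. We compute their leading effect on the boundary vorticity $\zeta$ of an adjoint solution, in formula \eqref{key}; the computation is related to Rayleigh's law of streaming, see \cite{Riley}. It shows that if $\zeta$ is orthogonal to a function $f$ on $\Gamma$ at all times, then it is also orthogonal to $Uf'$ and $U'f$. An iteration gives $\zeta=0$ on $\Gamma$, the next order gives $\partial_n\zeta=0$, and a Carleman estimate concludes.

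The idea of identifying coefficients from the irregularity of a path, with no adaptedness, comes from \cite{MP}, Hairer and Pillai \cite{HP} and Friz and Shekhar \cite{FS}. To pass from controllability to mixing we combine a compact derivative in the state with a dense derivative in the noise, as in \cite{KNS} and, for Wiener paths, Lian, Liu and Lu \cite{LLL}. We then use the coupling methods of \cite{HMS,BKS}, with a Lyapunov function modelled on that of \cite{TX,Xu}.

\section{Background on the Fluid--Body System}\label{secback}

After rescaling time and velocity we may assume $\nu=1$. The length of the time interval plays no role, and we take $t_*=1$. We write $(a_1,a_2)^\perp=(-a_2,a_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\curl v=\partial_1v_2-\partial_2v_1$. The $L^2$ product is $(\cdot,\cdot)$. The space $C^\gamma(Y)$ consists of the $Y$-valued functions that are \emph{locally} of class $C^\gamma$ on $(0,1)$. An exponent $\gamma-$ means that a statement holds for all exponents slightly smaller than $\gamma$, and $O(\eps^\infty)$ means $O(\eps^N)$ for all $N$. We fix $\kappa=1/10$.

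Since $\|\Pi\|^2\leq|\Omega|<m_*$, the operators
\[
\mathcal M=I-m_*^{-1}\Pi^*\Pi\ \text{ on }H,\qquad\Sigma=(m_*-\Pi\Pi^*)^{-1}\ \text{ on }E
\]
are positive and invertible. The operator $\mathcal A=\mathcal M^{-1}A$ is positive and self-adjoint for $(\mathcal M\cdot,\cdot)$. Eliminating $g=(M-\Pi v)/m_*$ from the first equation of \eqref{sys} gives
\begin{equation}\label{veq}
\dot v+\mathcal Av+\mathcal M^{-1}B(v,v)=-\Pi^*\Sigma\dot M .
\end{equation}
Let $L$ be $A$ or $\mathcal A$, and let $V_r=D(L^{r/2})$, $r\in\R$, be the associated scale. For $0\leq r\leq2$ it is the same for both operators, by interpolation, and $V_r\subset H^r$. For $0\leq r<1/2$ one has $V_r=H\cap H^r$, see \cite{FM}. As $P$ is bounded on $H^r$, it maps $H^r$ into $V_r$ for these $r$.

\begin{lemma}\label{linreg}
Let $0<\gamma<1$, and let $z\in C(H)$ solve $\dot z+Lz=F$.
\begin{itemize}
\item[(i)] If $F\in C^\gamma(V_r)$, then $z\in C^{1+\gamma-\theta}(V_{r+2\theta})$ for $0\leq\theta\leq1$, $\theta\neq\gamma$.
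\item[(ii)] If $F=\dot G$ with $G\in C^\gamma(V_r)$, then $z\in C^{\gamma-\theta}(V_{r+2\theta})$ for $0\leq\theta<\gamma$. If also $r\geq0$ and $\gamma+r/2<1$, then $z-G\in C^{\gamma+r/2}(H)$.
\end{itemize}
In particular, (ii) applies with every $\gamma<1$ if $F$ is locally bounded in $V_r$.
\end{lemma}

\begin{proof}
The cases $\theta=0,1$ of (i) are the H\"older maximal regularity of analytic semigroups \cite[Section 4.3]{Lun}. The other cases follow by interpolating the bounds on second differences in time. For (ii), apply (i) to the primitive $\bar z$ of $z$ which satisfies $\dot{\bar z}+L\bar z=G$, and note that $z-G=-L\bar z$.
\end{proof}

Let $\mathcal W$ be the closure in $C^{2/5}([0,1];E)$ of the smooth paths vanishing at $0$. This separable Banach space carries the law $\mathbb P$ of $\sigma W$. It contains the Cameron--Martin space $\mathcal H$ of $H^1$ paths vanishing at $0$.

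\begin{proposition}\label{wp}
For $(X_0,w)\in\mathcal X\times\mathcal W$, system \eqref{sys} has a unique finite energy solution on $[0,1]$. The map $\mathcal S(X_0,w)=X(1)$ is of class $C^1$. On bounded sets it is Lipschitz, and $\sup_tt\|\nabla v(t)\|_{L^2}^2$ is bounded. In particular $\mathcal S$ maps bounded sets to relatively compact sets, and $D_X\mathcal S$ is compact.
\end{proposition}

\begin{proof}
Let $\dot z+\mathcal Az=-\Pi^*\Sigma\dot w$ and $z(0)=0$. Extend $w$ by constants outside $[0,1]$. By Lemma \ref{linreg}(ii), the linear map $w\mapsto z$ is bounded from $\mathcal W$ to $C([0,1];V_{5/4})$, and $V_{5/4}\subset V\cap L^\infty$. For $\tilde v=v-z$ and $\tilde M=M-w$ the system reads
\begin{equation}\label{shift}
\mathcal M\dot{\tilde v}+A\tilde v+B(\tilde v+z,\tilde v+z)=m_*^{-1}\Pi^*(\mathcal K\xi+\mathcal Dg),\quad
\dot{\tilde M}=-\mathcal K\xi-\mathcal Dg,\quad\dot\xi=g,
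\end{equation}
with $g=(\tilde M+w-\Pi\tilde v-\Pi z)/m_*$. This is a two-dimensional Navier--Stokes system with bounded linear coupling terms, and the classical arguments apply \cite[Chapter 2]{KS}. Testing with $\tilde v$ gives existence, and the same estimate for differences gives uniqueness and the Lipschitz bound. Testing with $t\mathcal A\tilde v$ gives the bound in $V$. The implicit function theorem in $L^2(0,1;V)\cap H^1(0,1;V')$ gives the $C^1$ dependence. Finally, the derivative of a compact map is compact.
\end{proof}

The adjoint of the linearized fluid equation is
\begin{equation}\label{adj}
-\dot\varphi+A\varphi=2P\big(D(\varphi)v\big),\qquad\varphi\in C([0,1];H)\cap L^2(0,1;V).
\end{equation}
It has a unique solution for each final value $\varphi(1)\in H$.

\begin{lemma}\label{reg}
If $w\in\mathcal W\cap C^{1/2-}$, then
\begin{gather}
g\in C^{1/2-},\quad g-\Sigma w\in C^{1/2+\kappa},\quad v+\Pi^*g\in C^{1/2+\kappa}(H),\quad v\in C^\kappa(H^{5/4}),\label{regv}\\
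\varphi\in C^{1/2+\kappa}(H^2)\cap C^\kappa(H^3),\qquad\dot\varphi\in C^\kappa(H^1).\label{regphi}
\end{gather}
\end{lemma}

\begin{proof}
Since $v$ is locally bounded in $V$, the term $B(v,v)$ is locally bounded in the dual of $V_{1/2}\subset L^4$. Lemma \ref{linreg}(ii) and \eqref{shift} give $\tilde v\in C(V_{5/4})$. Then $B(v,v)$ is locally bounded in $H$, so that $\tilde v\in C^{(1-\theta)-}(V_{2\theta})$ for $0\leq\theta<1$. The same lemma gives
\[
z\in C^{1/2-}(V_{1/2-})\cap C^{1/8-}(V_{5/4}),\qquad z+\Pi^*\Sigma w\in C^{3/4-}(H).
\]
Hence $v$ has these three properties too. As $M-w\in C^1$ and $(I+\Pi\Pi^*\Sigma)/m_*=\Sigma$, we obtain \eqref{regv}. Note that $H^{5/4}\subset L^\infty\cap W^{1,8/3}$.

Put $F=2P(D(\varphi)v)$ and use Lemma \ref{linreg} with time reversed. First $F\in L^2_{\rm loc}(H)$, so $\varphi\in C(V)$. Then $F\in C(H)$, so $\varphi\in C^{1/2-}(V)$. Then $F\in C^\kappa(H)$, so $\varphi\in C(H^2)$. Since $v\in C^{1/2-}(L^3)$, we get $F\in C^{1/2-}(H)$ and $\varphi\in C^{1/2-}(H^2)$. Multiplication maps $H^1\times H^r$ into $H^{r-}$ for $0<r<1/2$, so $F\in C^{1/2-}(V_{1/2-})$. Part (i) now gives $\varphi\in C^{3/4-}(H^2)$ and $\dot\varphi\in C^{1/4-}(H^1)$. Finally $A\varphi=\dot\varphi+F\in C^\kappa(H^1)$, and elliptic regularity gives $\varphi\in C^\kappa(H^3)$.
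\end{proof}

We next define the irregularity that we need. Let $\mathcal R$ be the class of functions
\[
\rho(T)=\int_0^\infty\check\rho(\lambda)e^{-i\lambda T}\dd\lambda,\qquad\check\rho\in C_c^\infty(0,\infty).
\]
They are Schwartz functions and all their moments vanish. We write $\rho^{[r]}$ for the element obtained by replacing $\check\rho$ with $\lambda^r\check\rho$. Given $t_0\in(0,1)$, choose $\vartheta\in C_c^\infty(0,1)$ equal to $1$ near $t_0$, and set
\[
\av{F}_\rho=\int_\R\rho(T)\,(\vartheta F)(t_0+\eps^2T)\dd T .
\]
All asymptotic statements refer to $\eps\to0$. If $F$ is a polynomial up to $O(|t-t_0|^r)$, then $\av F_\rho=O(\eps^{2r})$. Since $\rho^{[1]}=i\rho'$, we have for $F\in C^1$
\begin{equation}\label{ibp}
\av F_{\rho^{[1]}}=-i\eps^2\av{\dot F}_\rho+O(\eps^\infty).
\end{equation}
We fix a nonzero $\rho_*\in\mathcal R$ and extend the scalar product bilinearly to $E+iE$.

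\begin{definition}\label{defrough}
A path $w\in\mathcal W\cap C^{1/2-}$ is rough if, for every rational $t_0\in(0,1)$, the only $z\in E+iE$ with $z\cdot\av w_{\rho_*}=o(\eps)$ is $z=0$.
\end{definition}

By \eqref{regv}, $\av g_{\rho_*}=\Sigma\av w_{\rho_*}+o(\eps)$. For rough $w$, rational $t_0$ and $z\in E+iE$ we therefore have
\begin{equation}\label{rough}
z\cdot\av g_{\rho_*}=o(\eps)\quad\Longrightarrow\quad z=0 .
\end{equation}

\begin{lemma}\label{asrough}
$\mathbb P$-almost every path is rough.
\end{lemma}

\begin{proof}
Extend $W$ to a two-sided Brownian motion and fix $t_0$. Almost surely $\eps^{-1}\av W_{\rho_*}=N_\eps+o(1)$, where
\[
N_\eps=\int_\R\rho_*(T)\,\frac{W(t_0+\eps^2T)-W(t_0)}{\eps}\dd T .
\]
Brownian scaling is ergodic, so the sequence $(N_{2^{-j}})$ is stationary and ergodic. The real and imaginary parts of $\rho_*$ are linearly independent, because $\check\rho_*$ is supported in a half-line. Hence $N_1$ is a nondegenerate Gaussian vector in the real vector space $E+iE$, and the sequence is almost surely dense in that space.
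\end{proof}

\section{Proof of Theorem \ref{thgeo}}

In this section we study the potential flows. For $e\in\R^2\setminus\{0\}$ we have $Pe=e-\nabla N$, where $N$ solves a Neumann problem. Thus $Pe$ is divergence-free, curl-free and analytic up to $\Gamma$. It is not zero, since $e$ has nonzero circulation along some loop in $\Omega$. Put $U_e=(Pe)\cdot\tau$.

\begin{lemma}\label{zeros}
The function $U_e$ has exactly two zeros on $\Gamma$, and they are simple.
\end{lemma}

\begin{proof}
In the coordinate $z=x_1+ix_2$, the form $\varpi_e=((Pe)_1-i(Pe)_2)\dd z$ is holomorphic. Its restriction to $\Gamma$ is the real form $U_e\dd s$. By reflection it extends holomorphically to the double of $\Omega$, which is a compact Riemann surface of genus two. It therefore has exactly two zeros there, counted with multiplicity. Since $\int_\Gamma U_e\dd s=0$, the function $U_e$ changes sign, so it has at least two distinct zeros on $\Gamma$.
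\end{proof}

\begin{proof}[Proof of Theorem \ref{thgeo}]
Let $E=\R^2$. If $U(s_0)=0$, choose $e\neq0$ orthogonal to $U'(s_0)$. Then $U_e$ has a double zero, which is impossible. So $U$ never vanishes, and \eqref{A} holds.

It follows that the forms $\varpi_e$ of two different directions have no common zero. The quotient $\varpi_{(1,0)}/\varpi_{(0,1)}$ is thus a map of degree two from the double to the Riemann sphere, and the preimage of $\R\cup\{\infty\}$ is $\Gamma$. It sends $\Omega$ into one half-plane and the mirror copy of $\Omega$ into the other. The holomorphic involution $\iota$ which exchanges the two preimages of a point therefore preserves $\Omega$. It also exchanges the two zeros of each $U_e$.

If \eqref{A} fails for the line $\R e$, the zeros of $U_e$ are $s_0$ and $s_0+|\Gamma|/2$. Suppose that this happens for infinitely many lines. Then $\iota(s)=s+|\Gamma|/2$ for infinitely many $s$, hence for all $s$ by analyticity. The harmonic function $\log|{\rm d}\iota/{\rm d}z|$ vanishes on $\Gamma$, so ${\rm d}\iota/{\rm d}z$ is constant in $\Omega$, and this constant is $\pm1$. In the first case $\iota$ is a nontrivial translation of $\mathbb T$ preserving $S$, which contradicts Brouwer's fixed point theorem. In the second case $\iota(z)=z_0-z$, and $S$ has a centre of symmetry.
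\end{proof}

Condition \eqref{A} will be used only through the next lemma.

\begin{lemma}\label{sep}
Assume \eqref{A}, and let $\Psi=(U',U\otimes U'')$. Only finitely many pairs of distinct points of $\Gamma$ have the same image under $\Psi$.
\end{lemma}

\begin{proof}
These pairs form a semianalytic subset of the compact manifold $\Gamma\times\Gamma$. If it is infinite, it contains an analytic arc. Since $U'$ is analytic and not constant, its fibres are finite. So part of the arc is the graph of an analytic map $\Theta$ with $\Theta'\neq0$ and $\Theta(s)\neq s$, over an interval on which $U\neq0$ and $U''\neq0$.

From $U'\circ\Theta=U'$ we get $\Theta'\,U''\circ\Theta=U''$. The second component of $\Psi$ then gives $U\circ\Theta=\Theta'U$. Differentiating this identity, we find $\Theta''U=0$. Thus $\Theta(s)=c_1s+c_2$, and by analyticity the periodic function $U$ satisfies $U(c_1s+c_2)=c_1U(s)$ on $\R$. Taking suprema gives $|c_1|=1$. The case $c_1=-1$ contradicts \eqref{A}. If $c_1=1$, then $c_2$ is a period of $U$. By Lemma \ref{zeros}, each $U_e$ has just one zero with $U_e'>0$. Hence $c_2\in|\Gamma|\mathbb Z$ and $\Theta$ is the identity of $\Gamma$, a contradiction.
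\end{proof}

\section{Proof of Theorem \ref{thcon}}

The main result of this section is a deterministic unique continuation property.

\begin{proposition}\label{uc}
Assume \eqref{A}. Let $w$ be rough, let $X_0\in\mathcal X$, and let $\varphi$ solve \eqref{adj}. If $t\mapsto\Pi\varphi(t)$ is affine on $(0,1)$, then $\varphi=0$.
\end{proposition}

We use the coordinates $(s,y)$ in a thin collar $\mathcal C=\{0<y<y_0\}$, where $y$ is the distance to $\Gamma$. There ${\rm d}x=J\dd s\dd y$, with $J$ smooth and equal to $1$ on $\Gamma$, and $\nabla^\perp F=F_y\tau-J^{-1}F_sn$. We fix $\chi\in C_c^\infty([0,y_0))$ equal to $1$ near $0$. We set
\[
\omega=\curl v,\qquad\zeta=\curl\varphi,\qquad\zeta_f(t)=\int_\Gamma\zeta(t)f\dd s\quad(f\in C^\infty(\Gamma)).
\]
In $\mathcal C$ we write $v=\nabla^\perp a$ and $\varphi=\nabla^\perp\psi$, where $a,a_y,\psi,\psi_y$ vanish on $\Gamma$. Then $\psi\in C^\kappa(H^4(\mathcal C))$ and $\psi_{yy}=\zeta$ on $\Gamma$.

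Fix $t_0$ and $\vartheta$ as in Section \ref{secback}. In the next three lemmas, regularity in time refers to an open interval $I$ containing the support of $\vartheta$, with $\overline I\subset(0,1)$. We modify $g$ outside $I$ so that it belongs to $C^{1/2-}(\R)$ and has compact support. We use the variables
\[
T=(t-t_0)/\eps^2,\qquad Y=y/\eps,\qquad\mu=\sqrt\lambda\,e^{i\pi/4}.
\]

\subsection*{The boundary layer of the flow}

Let $Z$ be the solution of $Z_t=Z_{yy}$ on $\R\times(0,\infty)$ with boundary value $g$, given by
\[
Z(t,y)=\int_0^\infty\frac{e^{-1/(4r)}}{\sqrt{4\pi r^3}}\,g(t-y^2r)\dd r,
\]
and put $\alpha(t,y)=\int_0^y(Z(t,y')-g(t))\dd y'$. The function $yZ_y$ is given by a similar integral, with a kernel of mean zero bounded by $C(1+r)^{-3/2}$. Hence, for every small $\delta>0$,
\begin{equation}\label{alpha}
|\partial_y^j\alpha|\leq Cy^{2-j-\delta}\quad(j=0,1,2),\qquad\|Z_y(\cdot,y)\|_{C^\kappa}\leq Cy^{-2\kappa-\delta}\quad(y<y_0).
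\end{equation}
In particular $Z\in C^\kappa(H^1(0,y_0))$. With $\hat F(\lambda)=\int F(t_0+\eps^2T)e^{-i\lambda T}\dd T$, we have for $\lambda>0$
\begin{equation}\label{fourier}
\hat Z=\hat g\,e^{-\mu Y},\qquad\hat\alpha=\eps\hat g\,\mathfrak a(Y),\qquad\mathfrak a(Y)=\frac{1-e^{-\mu Y}}{\mu}-Y .
\end{equation}
Moreover $\av g_\rho=\int\check\rho\,\hat g\dd\lambda+O(\eps^\infty)=O(\eps^{1-})$.

\begin{lemma}\label{layer}
The remainders $\tilde a=a-U\cdot\alpha$ and $\tilde\omega=\omega-\chi U\cdot Z_y$ satisfy
\[
\tilde a\in C^\kappa(H^3(\mathcal C)),\qquad\tilde a=\tilde a_y=0\text{ on }\Gamma,\qquad\tilde\omega\in C^{1+\kappa}(H^{-1}(\Omega)).
\]
\end{lemma}

\begin{proof}
Let $\beta=\int_0^yZ\dd y'$ and $N=\int_0^\infty Z\dd y'$. The function $N$ is the fractional integral of order $1/2$ of $g$, so $N\in C^{1-}$. We have $(\partial_t-\partial_y^2)\beta=\dot N$. The field
\[
r=v+\Pi^*g-\nabla^\perp(\chi U\cdot\beta)
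\]
belongs to $C(V)$, because both $\Pi^*g$ and $\nabla^\perp(\chi U\cdot\beta)$ equal $(U\cdot g)\tau$ on $\Gamma$. Since $\Delta\Pi^*g=0$, it solves
\[
\dot r+Ar=-B(v,v)-P\nabla^\perp(\partial_t-\Delta)(\chi U\cdot\beta).
\]
Now $(\partial_t-\Delta)(\chi U\cdot\beta)-\chi U\cdot\dot N$ is a combination of $\beta$ and $Z$ with smooth coefficients. So the right-hand side is the sum of an element of $C^\kappa(H)$ and the time derivative of an element of $C^{1-}(V_{1/2-})$. Lemma \ref{linreg} gives $r\in C^\kappa(H^2)$. The claims on $\tilde a$ follow, since $\alpha=\beta-yg$, $g\in C^\kappa$, and $Z$ is smooth for $y>0$.

Taking the curl of $r$, we also get $\tilde\omega\in C^\kappa(H^1)$. By the vorticity equation,
\[
\partial_t\tilde\omega=\Delta\tilde\omega-\dv(\omega v)+(\Delta-\partial_t)(\chi U\cdot Z_y).
\]
The last term is a combination of $Z_y$ and $Z_{yy}$ with smooth coefficients. All three terms therefore lie in $C^\kappa(H^{-1})$.
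\end{proof}

The next lemma controls the nonlocal terms. The essential point in (ii) is that the vector $c_q$ is real.

\begin{lemma}\label{outer}
Let $q$ be a smooth real vector field on $\overline\Omega$, let $\rho\in\mathcal R$, and put $G_q(t)=\int_\Omega\omega\,\varphi\cdot q^\perp\dd x$.
\begin{itemize}
\item[(i)] We have
\[
\av{G_q}_\rho=-e^{-i\pi/4}\eps\,\av g_{\rho^{[-1/2]}}\cdot\int_\Gamma\zeta(t_0)(q\cdot n)U\dd s+o(\eps^2).
\]
\item[(ii)] If $\zeta\,q\cdot n=0$ on $(0,1)\times\Gamma$, then there is $c_q\in E$ such that
\[
\av{G_q}_{\rho^{[1]}}=i\eps^2c_q\cdot\av g_\rho+o(\eps^3).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $F=\varphi\cdot q^\perp$. On $\Gamma$ we have $F=0$ and $F_y=\zeta\,q\cdot n$.

(i) Write
\[
G_q(t)=\big(\omega(t),F(t)-F(t_0)\big)+\big(\tilde\omega(t),F(t_0)\big)+\big(\chi U\cdot Z_y(t),F(t_0)\big).
\]
We know that $\omega\in C^\kappa(L^2)$, $F\in C^{1+\kappa}(H^1_0)$ and $\tilde\omega\in C^{1+\kappa}(H^{-1})$. So the first two terms are affine in $t$ up to $O(|t-t_0|^{1+\kappa})$, and they contribute $o(\eps^2)$. In the third term, \eqref{fourier} gives
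\[
\int\rho(T)Z_y\dd T=-\eps^{-1}\int\check\rho\,\hat g\,\mu e^{-\mu Y}\dd\lambda=O(\eps^{0-}e^{-cY}).
\]
The bound holds because $\mu e^{-\mu Y}\check\rho$ defines an element of $\mathcal R$ whose Schwartz seminorms decay exponentially in $Y$. Also $\chi JF(t_0)=y\,\zeta(t_0)\,q\cdot n+O(y^{3/2})$ in $L^2(\Gamma)$. Since $\int_0^\infty ye^{-\mu y/\eps}\dd y=\eps^2\mu^{-2}$, we obtain (i).

(ii) Now $F\in C(H^2_0)\cap C^1(L^2)$. The vorticity equation shows that $G_q\in C^1$ and
\[
\dot G_q=(\omega,k),\qquad k=\Delta F+v\cdot\nabla F+\dot\varphi\cdot q^\perp .
\]
By \eqref{regphi}, $k(t_0)\in H^1$. Write $[\,\cdot\,]$ for the increment from $t_0$ to $t$. By \eqref{regv},
\[
[v]=-\Pi^*[g]+O(|t-t_0|^{1/2+\kappa})\quad\text{in }L^2.
\]
We have $\dot\varphi=A\varphi-2P(D(\varphi)v)$ and $\varphi\in C^{1/2+\kappa}(H^2)$, and $v$ and $\nabla\varphi$ are bounded. Hence there is a real linear map $\Lambda:E\to L^2$ such that
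\[
[k]=\Lambda[g]+O(|t-t_0|^{1/2+\kappa})\quad\text{in }L^2.
\]
As $v$ vanishes on $\Gamma$ and $\omega\in C^\kappa(L^2)$, it follows that
\[
[\dot G_q]=-\big([v],\nabla^\perp k(t_0)\big)+\big(\omega(t),[k]\big)=-c_q\cdot[g]+O\big(|t-t_0|^{(1+\kappa)/2}\big)
\]
for some $c_q\in E$. We conclude by \eqref{ibp}.
\end{proof}

\subsection*{Oscillating test functions}

Let $f\in C^\infty(\Gamma)$ be real and let $\rho\in\mathcal R$. Define smooth functions $f_0,\dots,f_6$ on $\overline{\mathcal C}$ by
\[
(2\partial_y+\Delta y)f_0=0,\quad f_0|_\Gamma=f,\qquad(2\partial_y+\Delta y)f_{j+1}=\Delta f_j,\quad f_{j+1}|_\Gamma=0 .
\]
Then $(\Delta-z^2)\big(e^{-zy}\sum_jz^{-j}f_j\big)=z^{-6}e^{-zy}\Delta f_6$ for $z\neq0$. We take $z=\bar\mu/\eps$ and set
\[
\theta=\eps\,\vartheta(t)\chi(y)\int_0^\infty\check\rho(\lambda)e^{-i\lambda T-\bar\mu Y}\sum_{j=0}^6(\eps/\bar\mu)^jf_j\dd\lambda .
\]
Since $\bar\mu^2=-i\lambda$, we have $(\partial_t-\Delta)\theta=O(\eps^7)$ uniformly. Moreover $\theta=\eps\vartheta\rho(T)f$ on $\Gamma$, and
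\begin{equation}\label{theta}
|\partial_s^k\partial_y^j\theta|\leq C\eps^{1-j}(1+|T|+Y)^{-N}\qquad\text{for all }k,j,N.
\end{equation}
Let $q$ be the gradient of a harmonic function on $\Omega$ with $q\cdot n=-f'$ on $\Gamma$. Then
\[
\Phi=\nabla^\perp\theta-\eps\vartheta\rho(T)q
\]
is divergence-free and tangent to $\Gamma$, and $\curl\Phi=\Delta\theta$.

For any smooth $H$-valued field $\Phi$, integration by parts in \eqref{adj} gives
\begin{equation}\label{weak}
\frac{\rm d}{{\rm d}t}(\varphi,\Phi)=(\varphi,\partial_t\Phi)+(\zeta,\curl\Phi)+\int_\Gamma\zeta\,\Phi\cdot\tau\dd s+\big(\varphi,\omega\Phi^\perp+(\curl\Phi)v^\perp\big).
\end{equation}
We extend this identity linearly to complex fields. For our $\Phi$ we have $(\varphi,q)=0$, so the first two terms on the right add up to $(\zeta,\Delta\theta-\partial_t\theta)$. We integrate with respect to ${\rm d}T=\eps^{-2}{\rm d}t$ and expand $\Phi\cdot\tau=\theta_y-\eps\vartheta\rho\,q\cdot\tau$ in powers of $\eps$. This gives
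\begin{equation}\label{identity}
-e^{-i\pi/4}\av{\zeta_f}_{\rho^{[1/2]}}+\sum_{j=1}^7\eps^j\av{\zeta_{\tilde f_j}}_{\rho_j}=\mathcal Q(a,\psi)+\eps\av{G_q}_\rho+O(\eps^5),
\end{equation}
where $\tilde f_j\in C^\infty(\Gamma)$ and $\rho_j\in\mathcal R$ do not depend on $\eps$, and
\[
\mathcal Q(a,\psi)=\iiint\big[\Delta a\,(\psi_y\theta_s-\psi_s\theta_y)+\Delta\theta\,(\psi_ya_s-\psi_sa_y)\big]\dd s\dd y\dd T .
\]

\begin{lemma}\label{inner}
Let $\ell=2$, or let $\ell=3$ and assume that $\zeta=0$ on $(0,1)\times\Gamma$. Put $c_\ell(s)=\partial_y^\ell\psi(t_0,s,0)$. Then
\[
\mathcal Q(a,\psi)=\eps^\ell\av g_{\rho^{[(1-\ell)/2]}}\cdot\int_\Gamma c_\ell\,\big(A_\ell Uf'+B_\ell U'f\big)\dd s+o(\eps^{\ell+1}),
\]
where
\[
A_2=-\frac{1+2i}{\sqrt2},\qquad B_2=-\frac{1+4i}{\sqrt2},\qquad A_3=-\frac{3i}2,\qquad B_3=\frac32-4i .
\]
\end{lemma}

\begin{proof}
We first show that $\mathcal Q(\tilde a,\psi)=o(\eps^{\ell+1})$. Let $|\cdot|_{1/2}$ be the norm of $H^{1/2}(\Gamma)$ at fixed $y$. The trace theorem and Taylor's formula give, for $j=0,1$,
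\[
|\partial_y^j\psi|_{1/2}\leq Cy^{\ell-j},\qquad|\partial_y^j\tilde a|_{1/2}\leq Cy^{2-j},\qquad|\Delta\tilde a|_{1/2}\leq C .
\]
The increments from $t_0$ to $t$ obey the same bounds with an extra factor $|t-t_0|^\kappa=\eps^{2\kappa}|T|^\kappa$. We also have
\[
\Big|\int_\Gamma kF_1\,\partial_sF_2\dd s\Big|\leq C\|k\|_{C^1(\Gamma)}|F_1|_{1/2}|F_2|_{1/2}.
\]
Applying these bounds and \eqref{theta} to each of the four terms of $\mathcal Q$, we get
\[
\mathcal Q(\tilde a,\psi)=\mathcal Q(\tilde a(t_0),\psi(t_0))+O(\eps^{\ell+1+2\kappa}).
\]
The frozen term is $O(\eps^\infty)$, because $\int\theta\dd T$ and its spatial derivatives are $O(\eps^\infty)$.

In $\mathcal Q(U\cdot\alpha,\psi)$ we integrate by parts in $s$, so that only $\psi$ and $\psi_y$ appear. For $j=0,1$,
\[
\big\|\partial_y^j\big(\psi-c_\ell\,y^\ell/\ell!\big)\big\|_{L^2(\Gamma)}\leq Cy^{\ell-j}\big(y^{1/2}+|t-t_0|^\kappa\big).
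\]
We may therefore replace $\psi$ by $c_\ell y^\ell/\ell!$, the Laplacian by $\partial_y^2$, and $\theta$ by $\eps f\int\check\rho\,e^{-i\lambda T}\mathfrak b\dd\lambda$ with $\mathfrak b(Y)=e^{-\bar\mu Y}$, and then integrate over all $y>0$. By \eqref{alpha} and \eqref{theta}, the total error is $O(\eps^{\ell+1+2\kappa-\delta})$. By \eqref{fourier}, what remains is
\[
\eps^\ell\int_0^\infty\check\rho\,\hat g\cdot\int_\Gamma c_\ell\int_0^\infty\Big[\frac{Y^{\ell-1}}{(\ell-1)!}\big(Uf'\,\mathfrak a''\mathfrak b+U'f\,\mathfrak a\mathfrak b''\big)+\frac{Y^\ell}{\ell!}(Uf)'(\mathfrak a'\mathfrak b')'\Big]\dd Y\dd s\dd\lambda .
\]
After an integration by parts in $Y$, the coefficients of $Uf'$ and $U'f$ are
\[
\int_0^\infty\frac{Y^{\ell-1}}{(\ell-1)!}(\mathfrak a''\mathfrak b-\mathfrak a'\mathfrak b')\dd Y
\qquad\text{and}\qquad
\int_0^\infty\frac{Y^{\ell-1}}{(\ell-1)!}(\mathfrak a\mathfrak b''-\mathfrak a'\mathfrak b')\dd Y .
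\]
Both are homogeneous of degree $(1-\ell)/2$ in $\lambda$. For $\lambda=1$ we have $\mu\bar\mu=1$, $\mu+\bar\mu=\sqrt2$, and
\begin{align*}
\mathfrak a''\mathfrak b-\mathfrak a'\mathfrak b'&=-i\sqrt2\,e^{-\sqrt2Y}-\bar\mu e^{-\bar\mu Y},\\
\mathfrak a\mathfrak b''-\mathfrak a'\mathfrak b'&=\sqrt2\big(e^{-\sqrt2Y}-e^{-\bar\mu Y}\big)-\bar\mu^2Ye^{-\bar\mu Y}.
\end{align*}
The two integrals then equal
\[
A_\ell=-i\,2^{(1-\ell)/2}-\mu^{\ell-1},\qquad B_\ell=2^{(1-\ell)/2}-\sqrt2\,\mu^\ell-\ell\mu^{\ell-1},\qquad\mu=e^{i\pi/4},
\]
which are the stated values.
\end{proof}

\subsection*{Unique continuation and controllability}

\begin{proof}[Proof of Proposition \ref{uc}]
\textbf{Step 1. The oscillations of the boundary vorticity.}
By Lemma \ref{outer}(i) and Lemma \ref{inner} with $\ell=2$, the right-hand side of \eqref{identity} is $O(\eps^{3-})$ for all $f$ and $\rho$. Starting from $\av{\zeta_f}_\rho=O(1)$ and using \eqref{identity} three times, we get $\av{\zeta_f}_\rho=O(\eps^{3-})$ for all $f$ and $\rho$. The sum over $j$ in \eqref{identity} is thus $o(\eps^3)$.

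Now take $\rho=\rho_*^{[1/2]}$. Since $q\cdot n=-f'$, Lemma \ref{outer}(i) adds $e^{-i\pi/4}$ to $A_2$, and $A_2+e^{-i\pi/4}=-3i/\sqrt2$. Multiplying \eqref{identity} by $-e^{i\pi/4}$, we obtain
\begin{equation}\label{key}
\av{\zeta_f}_{\rho_*^{[1]}}=\eps^2\av g_{\rho_*}\cdot\int_\Gamma\zeta(t_0)\Big[-\frac32(Uf)'+i\Big(\frac32(Uf)'+U'f\Big)\Big]\dd s+o(\eps^3).
\end{equation}

\textbf{Step 2. $\zeta=0$ on $\Gamma$.}
Let $\mathcal N$ be the space of real $f\in C^\infty(\Gamma)$ such that $\zeta_f=0$ on $(0,1)$. By continuity it is enough to check this at rational times. Let $(e_k)$ be an orthonormal basis of $E$, and put $p_k=Pe_k$ and $U_k=e_k\cdot U$.

The function $(\varphi,p_k)=e_k\cdot\Pi\varphi$ is affine. So \eqref{weak} with $\Phi=p_k$ shows that $\zeta_{U_k}+G_{p_k}$ is constant. As $p_k\cdot n=0$, Lemma \ref{outer}(ii) gives
\[
\av{\zeta_{U_k}}_{\rho_*^{[1]}}=-i\eps^2c_{p_k}\cdot\av g_{\rho_*}+o(\eps^3).
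\]
By \eqref{rough}, at rational $t_0$ the integral in \eqref{key} with $f=U_k$ equals $-ic_{p_k}$. Its real part vanishes, and hence
\begin{equation}\label{start}
(U_jU_k)'\in\mathcal N\qquad\text{for all }j,k .
\end{equation}

Next let $f\in\mathcal N$. The left-hand side of \eqref{key} is zero. By \eqref{rough}, the real and imaginary parts of the integral vanish at rational $t_0$. Thus $U_k'f$ and $U_kf'$ belong to $\mathcal N$. Applying this twice, we see that
\[
U_jU_k''f=U_j(U_k'f)'-U_k'(U_jf')\in\mathcal N .
\]
So $\mathcal N$ is stable under multiplication by polynomials in the map $\Psi$ of Lemma \ref{sep}. By \eqref{start} and the Weierstrass theorem, the image under $\Psi$ of the signed measure $\zeta(t)(U_1^2)'\dd s$ is zero. Since $\Psi$ is injective outside a finite set, the measure itself is zero. The analytic function $U_1^2$ is not constant, by Lemma \ref{zeros}. Hence $\zeta=0$ on $(0,1)\times\Gamma$.

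\textbf{Step 3. $\partial_n\zeta=0$ on $\Gamma$.}
The left-hand side of \eqref{identity} now vanishes. We take $\rho=\rho_*^{[1]}$ and apply Lemma \ref{inner} with $\ell=3$, for which $c_3=\partial_n\zeta(t_0)$, together with Lemma \ref{outer}(ii). This yields
\[
\av g_{\rho_*}\cdot\Big(\int_\Gamma c_3\,(A_3Uf'+B_3U'f)\dd s+ic_q\Big)=o(\eps).
\]
By \eqref{rough}, the vector in parentheses vanishes at rational $t_0$. Its real part is $\frac32\int_\Gamma c_3U'f\dd s$. Since $f$ is arbitrary and $U'$ has finitely many zeros, $c_3=0$. By continuity in time,
\[
\zeta\in C(H_0^2(\Omega))\cap C^1(L^2(\Omega)),\qquad\varphi\in C(H^2_0(\Omega)).
\]

\textbf{Step 4. Continuation into $\Omega$.}
What remains is a Cauchy problem of the kind studied by Fabre and Lebeau \cite{FL}. In two dimensions there is a short argument. The curl of \eqref{adj} gives
\begin{equation}\label{ineq}
|(\partial_t+\Delta)\zeta|\leq|v||\nabla\zeta|+C|\nabla v||\nabla\varphi|,\qquad\Delta\varphi=\nabla^\perp\zeta .
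\end{equation}
Choose $\phi_0\in C^\infty(\mathbb T)$ with no critical point in $\overline\Omega$, by moving the critical points of a Morse function into the interior of $S$. Let $\phi=e^{k\phi_0}-C_k<0$, with $k$ large. Fix $0<t_1<t_2<1$ and put $r(t)=R/((t-t_1)(t_2-t))$. The classical elliptic and parabolic Carleman estimates for functions with zero Cauchy data \cite{FI,LL} state that, for large $R$ and with $C$ independent of $R$,
\begin{align*}
\sum_{j=0}^2r^{3-2j}\|e^{r\phi}\nabla^j\varphi\|_{L^2}^2&\leq C\|e^{r\phi}\Delta\varphi\|_{L^2}^2,\\
\int_{t_1}^{t_2}\big(r^3\|e^{r\phi}\zeta\|_{L^2}^2+r\|e^{r\phi}\nabla\zeta\|_{L^2}^2\big)\dd t&\leq C\int_{t_1}^{t_2}\|e^{r\phi}(\partial_t+\Delta)\zeta\|_{L^2}^2\dd t .
\end{align*}
The first estimate and the Gagliardo--Nirenberg inequality give
\[
\|e^{r\phi}\nabla\varphi\|_{L^8}\leq C\|e^{r\phi}\nabla\varphi\|_{L^2}^{1/4}\|e^{r\phi}\nabla\varphi\|_{H^1}^{3/4}\leq Cr^{1/4}\|e^{r\phi}\nabla\zeta\|_{L^2}.
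\]
On $[t_1,t_2]$ the field $v$ is bounded in $L^\infty\cap W^{1,8/3}$. By \eqref{ineq}, the right-hand side of the second estimate is at most $C\int r^{1/2}\|e^{r\phi}\nabla\zeta\|_{L^2}^2\dd t$. For large $R$ it is absorbed by the left-hand side. Thus $\zeta=0$, and then $\varphi=0$, on $(t_1,t_2)$. As $t_1,t_2$ are arbitrary and $\varphi\in C([0,1];H)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thcon}]
By Lemma \ref{asrough} we may assume that $w$ is rough. Given $k\in C_c^\infty((0,1);E)$, set $\delta g=\int_0^tk$ and $\delta\xi=\int_0^t\delta g$. Let $\delta v$ solve the first equation of \eqref{lin} with $\delta v(0)=0$. It vanishes near $t=0$, and $v$ is bounded in $V$ away from $t=0$, so $\delta v\in H^1(0,1;H)$. The second equation of \eqref{lin} then defines a control $\delta u\in L^2(0,1;E)$ which produces this trajectory.

Suppose that $(\varphi_1,z_1,z_2)\in H\times E\times E$ annihilates all reachable states. Let $\varphi$ solve \eqref{adj} with $\varphi(1)=\varphi_1$. For every $k$ as above,
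\[
0=(\varphi_1,\delta v(1))+z_1\cdot\delta g(1)+z_2\cdot\delta\xi(1)=\int_0^1\big(-\Pi\varphi(t)+z_1+(1-t)z_2\big)\cdot k(t)\dd t .
\]
Hence $\Pi\varphi(t)=z_1+(1-t)z_2$. Proposition \ref{uc} gives $\varphi=0$, so $\varphi_1=0$ and $z_1=z_2=0$.
\end{proof}

\section{Proof of Theorem \ref{thmix}}

Until the last step we take $u=0$, and $\mathcal P_t$ denotes the Markov semigroup. It is Feller by Proposition \ref{wp}. We have $\|X\|^2=(\mathcal Mv,v)+|M|^2/m_*+\mathcal K|\xi|^2$. By \eqref{veq} and It\^o's formula, there is a constant $c_0>0$ such that
\begin{align*}
\tfrac12{\rm d}\|X\|^2&=\big(c_0-\|\nabla v\|_{L^2}^2-\mathcal D|g|^2\big)\dd t+\sigma g\cdot{\rm d}W,\\
{\rm d}(\xi\cdot M)&=\big(g\cdot M-\mathcal K|\xi|^2-\mathcal D\,\xi\cdot g\big)\dd t+\sigma\xi\cdot{\rm d}W .
\end{align*}
As in \cite{TX,Xu}, we add to the energy a small product of position and momentum:
\[
\mathcal L(X)=\tfrac12\|X\|^2+\eps_0\,\xi\cdot M .
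\]
For small $\eps_0>0$, the inequalities of Poincar\'e and Young give $\frac14\|X\|^2\leq\mathcal L\leq\|X\|^2$ and, for some $c>0$,
\begin{equation}\label{lyap}
{\rm d}\mathcal L\leq\big(c_0-2c\mathcal L-c\|\nabla v\|_{L^2}^2\big)\dd t+\sigma(g+\eps_0\xi)\cdot{\rm d}W .
\end{equation}
The quadratic variation of the last term is at most $C\mathcal L\dd t$. Hence there is $a_0>0$ such that, for $0<a\leq a_0$ and any $t>0$, the process
\[
r\mapsto\exp\Big(ae^{c(r-t)}\mathcal L(X(r))+a\int_0^re^{c(r'-t)}\big(c\|\nabla v\|_{L^2}^2-c_0\big)\dd r'\Big)
\]
is a supermartingale on $[0,t]$. Therefore
\begin{equation}\label{expm}
\mathbb E\exp\Big(a\mathcal L(X(t))+ace^{-ct}\int_0^t\|\nabla v\|_{L^2}^2\Big)\leq C\exp\big(ae^{-ct}\mathcal L(X_0)\big).
\end{equation}
For two solutions with the same noise, the energy estimate for the difference and Ladyzhenskaya's inequality give
\begin{equation}\label{diff}
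\|X(t)-X'(t)\|\leq\|X_0-X_0'\|\exp\Big(C_1\int_0^t\|\nabla v\|_{L^2}^2\Big).
\end{equation}

Theorem \ref{thcon} enters through the following lemma.

\begin{lemma}\label{coupling}
Let $\mathscr C\subset\mathcal X$ be compact and let $0<\delta<1$. There are $r,C>0$ such that, for $X\in\mathscr C$ and $\|X'-X\|\leq r$, one can construct random paths $w,w'\in\mathcal W$ and an event $\mathscr G$ of probability at least $1-\delta$ with these properties:
\begin{itemize}
\item[(i)] $w$ has law $\mathbb P$, and the law of $w'$ is within $C\|X-X'\|$ of $\mathbb P$ in total variation;
\item[(ii)] $\|\mathcal S(X,w)-\mathcal S(X',w')\|\leq\delta\|X-X'\|$ on $\mathscr G$, and $w'=w$ outside $\mathscr G$.
\end{itemize}
The construction is measurable in $(X,X')$.
\end{lemma}

\begin{proof}
Choose a compact set $\mathcal W_0$ of rough paths with $\mathbb P(\mathcal W_0)\geq1-\delta$. At each point of $\mathscr C\times\mathcal W_0$ the operator $D_X\mathcal S$ is compact, and $D_w\mathcal S(\mathcal H)$ is dense by the proof of Theorem \ref{thcon}. So there is a bounded finite-rank operator $G:\mathcal X\to\mathcal H$ with $\|D_X\mathcal S+D_w\mathcal S\,G\|<\delta$ at that point. By continuity of $D\mathcal S$ and compactness, there are finitely many open balls $O_j$ covering $\mathscr C\times\mathcal W_0$, operators $G_j$, and $r>0$, such that
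\[
\|\mathcal S(X+Y,w+G_jY)-\mathcal S(X,w)\|\leq\delta\|Y\|\qquad\big((X,w)\in O_j,\ \|Y\|\leq r\big).
\]
Take Lipschitz functions $\chi_j\geq0$ vanishing outside $O_j$, with $\sum\chi_j\leq1$ everywhere and $\sum\chi_j=1$ on $\mathscr C\times\mathcal W_0$.

Let $Y=X'-X$ and draw $w$ with law $\mathbb P$. Given $w$, select the index $j$ with probability $\chi_j(X,w)$ and set $w'=w+G_jY$. If no index is selected, set $w'=w$. Let $\mathscr G$ be the event that an index is selected. Then (ii) holds. The law of $w'$ has the density
\[
1+\sum_j\big[\chi_j(X,\cdot-G_jY)D_j-\chi_j(X,\cdot)\big]
\]
with respect to $\mathbb P$, where $D_j$ is the Cameron--Martin density of the shift by $G_jY$. Since $\|D_j-1\|_{L^1(\mathbb P)}\leq C\|Y\|$ and $\chi_j$ is Lipschitz, (i) follows.
\end{proof}

We shall use the weak Harris theorem of Hairer, Mattingly and Scheutzow \cite[Theorem 4.8]{HMS} in the following form. Let $d:\mathcal X^2\to[0,1]$ be continuous and symmetric, and vanish exactly on the diagonal. Extend it to pairs of probability measures by minimizing its integral over couplings. Let $\mathcal V\geq0$ be continuous, with $\mathcal P_t\mathcal V\leq C(e^{-ct}\mathcal V+1)$. Suppose that for each $R$ there are arbitrarily large $t$ such that
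\begin{itemize}
\item[(H1)] $d(\mathcal P_t(X,\cdot),\mathcal P_t(X',\cdot))\leq\frac12d(X,X')$ whenever $d(X,X')<1$;
\item[(H2)] $\sup\{d(\mathcal P_t(X,\cdot),\mathcal P_t(X',\cdot)):\mathcal V(X),\mathcal V(X')\leq R\}<1$.
\end{itemize}
Then, for some $t_1>0$, $\mathcal P_{t_1}$ contracts by the factor $\frac12$ the extension to measures of
\[
\tilde d(X,X')=\big[d(X,X')(1+\mathcal V(X)+\mathcal V(X'))\big]^{1/2}.
\]

\begin{proof}[Proof of Theorem \ref{thmix}]
Let $a=a_0/2$ and $\mathcal V=e^{a\mathcal L}$. By \eqref{expm} and the inequality $x^\theta\leq\theta x+1$ for $0\leq\theta\leq1$, we have $\mathcal P_t\mathcal V\leq C(e^{-ct}\mathcal V+1)$. Fix $\gamma\in(0,1]$ with $\gamma C_1\leq ace^{-2c}$. Following \cite{BKS}, we put
\[
\varrho(X,X')=\|X-X'\|^\gamma\mathcal V(X),\qquad d(X,X')=\min\{1,N\varrho(X,X'),N\varrho(X',X)\},
\]
where $N\geq1$ will be chosen large.

\textbf{Step 1. Proof of (H1).}
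By symmetry, assume that $d(X_0,X_0')=N\varrho(X_0,X_0')<1$. Then $\|X_0-X_0'\|\leq N^{-1/\gamma}$. Set
\[
\Xi=\mathcal V(X_0)^{-1}\exp\Big(a\mathcal L(X(2))+\gamma C_1\int_0^2\|\nabla v\|_{L^2}^2\Big).
\]
By \eqref{expm} with $2a$ in place of $a$,
\[
(\mathbb E\,\Xi^2)^{1/2}\leq C_2\exp\big(-a(1-e^{-2c})\mathcal L(X_0)\big).
\]
If both solutions have the same noise, \eqref{diff} gives $\varrho(X(2),X'(2))\leq\Xi\,\varrho(X_0,X_0')$. This proves (H1) at $t=2$ when $\mathcal L(X_0)\geq R_0$, for some $R_0$ independent of $N$.

Suppose now that $\mathcal L(X_0)\leq R_0$. Choose $\delta$ with $C_2(\delta^\gamma+\sqrt{2\delta})\leq\frac14$, and a compact set $\mathcal W_1$ with $\mathbb P(\mathcal W_1)\geq1-\delta$. The closure $\mathscr C$ of $\mathcal S(\{\mathcal L\leq R_0\}\times\mathcal W_1)$ is compact by Proposition \ref{wp}. On $[0,1]$ we use the same noise for both solutions. If this noise lies in $\mathcal W_1$, then $X(1)\in\mathscr C$ and $\|X(1)-X'(1)\|\leq C\|X_0-X_0'\|$. For large $N$ we may then use Lemma \ref{coupling} on $[1,2]$. Otherwise we keep the same noise on $[1,2]$.

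Outside an event of probability at most $2\delta$ we have $\varrho(X(2),X'(2))\leq\delta^\gamma\,\Xi\,\varrho(X_0,X_0')$. On that event the same bound holds without $\delta^\gamma$. By the Cauchy--Schwarz inequality,
\[
\mathbb E\,d(X(2),X'(2))\leq\tfrac14d(X_0,X_0').
\]
The law of $X(2)$ is $\mathcal P_2(X_0,\cdot)$. The total variation distance between the law of $X'(2)$ and $\mathcal P_2(X_0',\cdot)$ is at most
\[
C\|X_0-X_0'\|\leq CN^{-1}d(X_0,X_0'),
\]
with $C$ independent of $N$. By maximal coupling, we can modify $X'(2)$ on an event of at most this probability so that its law is exactly $\mathcal P_2(X_0',\cdot)$. As $d\leq1$, we obtain (H1) at $t=2$ for large $N$, which we now fix. In particular $\mathcal P_2$ does not increase $d$, so (H1) holds at all positive even times.

\textbf{Step 2. Proof of (H2).}
Without noise, the computation leading to \eqref{lyap} gives $\mathcal L(\mathcal S(X,0))\leq e^{-2c}\mathcal L(X)$. Since $\mathcal L^{1/2}$ is a norm, Proposition \ref{wp} yields, on bounded sets,
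\[
\mathcal L^{1/2}(\mathcal S(X,w))\leq e^{-c}\mathcal L^{1/2}(X)+C\|w\|_{\mathcal W}.
\]
Drive two solutions starting in $\{\mathcal V\leq R\}$ by the same noise, and let $j$ be a large integer. If the increments of the noise on the first $j$ unit intervals are small enough in $\mathcal W$, both solutions lie at time $j$ in a ball around $0$ on which $d\leq\frac12$. This event has positive probability and does not depend on the initial states. Hence (H2) holds at all large integer times.

\textbf{Step 3. Proof of \eqref{mix}.}
If $F$ is $1$-Lipschitz and $|F|\leq1$, then $|F(X)-F(X')|\leq2\tilde d(X,X')$. The weak Harris theorem, the Markov property and the bound $\mathcal P_t\mathcal V\leq C\mathcal V$ give $\eta\in(0,c]$ such that
\[
\dist(\mathcal P_t(X,\cdot),\mathcal P_t(X',\cdot))\leq Ce^{-\eta t}\big(\mathcal V(X)+\mathcal V(X')\big)\qquad(t\geq0).
\]
Integrating in $X'$ against $\mathcal P_r(X,\cdot)$ shows that $\mathcal P_t(X,\cdot)$ is a Cauchy family. Its limit $\mathfrak m$ does not depend on $X$, and
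\[
\dist(\mathcal P_t(X,\cdot),\mathfrak m)\leq Ce^{-\eta t}\mathcal V(X).
\]
By the Feller property $\mathfrak m$ is invariant, and by dominated convergence it is the only invariant probability measure.

At the time $t_2=c^{-1}\log(1+\mathcal L(X_0))$, estimate \eqref{expm} gives $\mathbb E\mathcal V(X(t_2))\leq C$. Thus $\dist(\mathcal P_t(X_0,\cdot),\mathfrak m)\leq Ce^{-\eta(t-t_2)}$ for $t\geq t_2$. For $t\leq t_2$ the same bound holds because $\dist\leq2$. Since $\eta\leq c$, this proves \eqref{mix}.

\textbf{Step 4. Proof of \eqref{iss}.}
As $\dist\leq2$, we may assume that $b\leq\frac12$. The input adds the term $u\cdot(g+\eps_0\xi)\leq c\mathcal L+C|u|^2$ to the drift in \eqref{lyap}. Hence $\mathbb E\mathcal L(X(t))\leq e^{-ct}\mathcal L(X_0)+C$.

Let $0\leq r\leq t$. By the Cameron--Martin theorem and Pinsker's inequality, switching off $u$ on $(t-r,t)$ changes the law of $X(t)$ by at most $\sigma^{-1}\|u\|_{L^2(t-r,t)}$ in the metric $\dist$. Applying \eqref{mix} from time $t-r$, we obtain
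\begin{align*}
\dist(\Law X(t),\mathfrak m)&\leq Ce^{-\eta r}\big(1+\mathbb E\mathcal L(X(t-r))\big)+\sigma^{-1}b\sqrt{r+1}\\
&\leq Ce^{-\eta t}\|X_0\|^2+Ce^{-\eta r}+\sigma^{-1}b\sqrt{r+1}.
\end{align*}
The choice $r=\min\{t,\eta^{-1}\log(1/b)\}$ gives \eqref{iss}.
\end{proof}

\end{document}
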